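# How Fast Can State Space Convolution Run on Planar Graphs?

Claude

*Autonomous unpublished manuscript*

## Abstract

State space models (SSMs) are fast because their kernel, an exponential of the distance between two tokens, splits into one factor for each token. Huang, Miao and Li proposed to carry this factorization over to graphs. We ask what it costs to do so exactly for the shortest-path distance. For every undirected planar graph with $n$ nodes and positive edge lengths, we factorize the kernel into node encodings with $\tilde O(\sqrt n)$ nonzero entries each. On some weighted grids, every factorization needs $\Omega(\sqrt n)$ nonzero entries per node on average. For lengths of $O(\log n)$ bits, a randomized algorithm builds the encodings and evaluates the convolution in $\tilde O(n^{3/2})$ time. It also computes the exact diameter and the sum of all distances in this time, improving the $\tilde O(n^{5/3})$ bound for weighted undirected planar graphs. Finally, we show that evaluating the convolution on weighted grids to inverse-polynomial accuracy in time $\tilde O(n^c)$ solves Exact Triangle on $N$ nodes in time $\tilde O(N^{2c})$, and that $c<4/3$ would refute the 3-uniform hyperclique hypothesis.

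## 1 Introduction

A selective state space model such as Mamba (Gu & Dao, 2023) assigns a step size to each link of a sequence. The influence of one token on another decays exponentially in the sum of the steps between them. Every token can influence every later one, yet the layer runs in linear time.

Huang, Miao & Li (2024) traced this efficiency to a factorization: a function of the relative position of two tokens is a product of functions of their absolute positions. Their Graph State Space Convolution (GSSC) applies the same principle to graphs, with a few Laplacian eigenvectors serving as absolute positions. The first relative position on their list is the shortest-path distance. It is also the most literal extension of the sequence kernel, since step sizes become edge lengths.

Low-dimensional positions cannot represent this kernel exactly. Already on a path, the matrix $[a^{|i-j|}]$ has determinant $(1-a^2)^{n-1}$, so it has full rank for $0<a<1$. One can still hope for positions that are high-dimensional but *sparse*, which would be just as fast to use.

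Planar graphs are the natural test of this hope. They include image grids and many meshes and molecules, and a single distance in them can be retrieved almost for free (Mozes & Prigan, 2026). Summing over all distances is harder. The best bound we know of for weighted planar graphs is $\tilde O(n^{5/3})$ (Gawrychowski et al., 2021).

In this work:

- We give an exact factorization of the shortest-path SSM kernel on every weighted undirected planar graph, with $\tilde O(\sqrt n)$ nonzero entries per node. For $O(\log n)$-bit lengths it is built in randomized $\tilde O(n^{3/2})$ time. This also lowers the exponent for the diameter and the sum of distances of such graphs from $5/3$ to $3/2$.
- We prove unconditionally that this sparsity is optimal up to logarithmic factors, already on weighted grids.
- We give reductions that apply to all algorithms. Under the 3-uniform hyperclique hypothesis, the convolution cannot be evaluated to inverse-polynomial accuracy in near-linear time, even on a weighted square grid.

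## 2 Preliminaries

**Graphs and Distances.** Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a connected undirected graph with $n$ nodes and edge lengths $\Delta_e>0$. Its shortest-path distance is $d(u,v)$. The distance within a subgraph $Y$ is $d_Y$. The *Wiener index* is the sum of $d(u,v)$ over unordered pairs.

**State Space Convolution.** Let $\bm A\in\mathbb R^{m\times m}$ be diagonal, and let each node have an input $x_v\in\mathbb R$ and vectors $B_v,C_v\in\mathbb R^m$. We study

$$
h_u=\sum_{v\in\mathcal V}C_u^\top e^{d(u,v)\bm A}B_v\,x_v. \tag{1}
$$

On a path, the terms with $v\le u$ form the convolution of a selective SSM with step sizes $\Delta_e$. The *scalar case* is $h_u=\sum_v e^{-d(u,v)}x_v$.

**Reference Problems.** *Exact Triangle* asks whether a tripartite graph, with $N$ nodes per part and polynomially bounded integer edge weights, has a triangle of weight zero. *4-Hyperclique* asks whether a 4-partite 3-uniform hypergraph, with $N$ nodes per part, has four nodes all of whose triples are hyperedges. Exhaustive search takes $N^3$ and $N^4$ steps, respectively. The *3-uniform hyperclique hypothesis* implies that the second problem has no $O(N^{4-\varepsilon})$ algorithm for any $\varepsilon>0$ (Lincoln et al., 2018).

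**Notation.** We write $[k]=\{1,\dots,k\}$, and $\tilde O$ hides polylogarithmic factors. A length has $O(\log n)$ bits if it is a binary fixed-point number with that many digits.

## 3 Factorizing the Shortest-Path Kernel

### 3.1 Sparse Absolute Positions

If $w$ lies on a shortest path from $u$ to $v$, then $e^{d(u,v)\bm A}=e^{d(u,w)\bm A}e^{d(w,v)\bm A}$. To use this identity inside a sum, each pair must be assigned to exactly one such node.

**Definition.** A *hub partition* is a family of triples $(U_r,V_r,w_r)$ such that the rectangles $U_r\times V_r$ partition $\mathcal V\times\mathcal V$ and

$$d(u,v)=d(u,w_r)+d(w_r,v)\qquad\text{for all }(u,v)\in U_r\times V_r.$$

Its *load* is the largest number of sets $U_r,V_r$ that contain one node.

**Theorem 3.1.** *Every connected undirected planar graph with positive edge lengths has a hub partition of load $O(\sqrt n\log^5 n)$. If the lengths have $O(\log n)$ bits, a randomized algorithm finds it with high probability in $\tilde O(n^{3/2})$ time, together with the distances from each $w_r$ to the nodes of $U_r\cup V_r$.*

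Given a hub partition, Eq. (1) becomes

$$
h_u=C_u^\top\sum_{r:\,u\in U_r}e^{d(u,w_r)\bm A}\Big(\sum_{v\in V_r}e^{d(w_r,v)\bm A}B_vx_v\Big). \tag{2}
$$

Each inner sum is computed once and shared by all of $U_r$. In the scalar case, define $q_u[r]=\mathbf 1[u\in U_r]\,e^{-d(u,w_r)}$ and $z_v[r]=\mathbf 1[v\in V_r]\,e^{-d(w_r,v)}$. This proves the following.

**Corollary 3.2.** *On these graphs, $e^{-d(u,v)}=\langle q_u,z_v\rangle$ for vectors with $O(\sqrt n\log^5n)$ nonzero entries each. Given the partition, Eq. (1) takes $O(mn^{3/2}\log^5 n)$ arithmetic operations and scalar exponentials.*

**Idea of the Proof.** Take a separating cycle with $O(\sqrt n)$ nodes, called sites. The difficulty is to decide, for many pairs $(u,v)$ at once, whether a given site $t$ is the right place to cross it.

1. The Voronoi diagram of $u$ names one competitor $\lambda$ that beats $t$ whenever any site does. Sorting all nodes once for every pair $(t,\lambda)$ would cost $n^2$.
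2. The Voronoi diagram of $v$ names a second competitor $\mu$ with the same property.
3. When $t$ loses, it therefore loses to *both*. By planarity, the comparison can then be organized around any site $p$ between $\lambda$ and $\mu$. We choose $p$ dyadically, so each of the $O(\sqrt n)$ pieces of a diagram enters only polylogarithmically many sorted lists.

### 3.2 Extensions and Discussions

**Remark 3.1.** Eq. (2) has four useful properties. (1) It is permutation equivariant, because its value equals Eq. (1) whichever partition is used. (2) It is long-range, because no pair is dropped. (3) It allows selection: the lengths may depend on the input, since rebuilding the partition also takes $\tilde O(n^{3/2})$ time. (4) It introduces no subtraction or division. In the scalar case with bounded inputs, $O(\log n)$-bit arithmetic therefore gives inverse-polynomial accuracy.

**Other Distance Statistics.** The partition does not depend on the kernel. The largest distance from $u$ is

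$$\max_{r:\,u\in U_r}\Big(d(u,w_r)+\max_{v\in V_r}d(w_r,v)\Big),$$

and the sum of the distances from $u$ is

$$\sum_{r:\,u\in U_r}\Big(|V_r|\,d(u,w_r)+\sum_{v\in V_r}d(w_r,v)\Big).$$

**Corollary 3.3.** *For connected undirected planar graphs with positive $O(\log n)$-bit lengths, the diameter, the radius, all eccentricities, all closeness centralities and the Wiener index can be computed exactly in $\tilde O(n^{3/2})$ time, with high probability.*

### 3.3 Lower Bounds

No choice of absolute positions is much sparser, even if signed entries and unlimited dimension are allowed.

**Theorem 3.4.** *For every $k$, the $2k\times2k$ grid, with $n=4k^2$ nodes, has positive real edge lengths with the following property. If $e^{-d(u,v)}=\langle q_u,z_v\rangle$ for all $u,v$, then these vectors have at least $n^{3/2}/64$ nonzero entries in total.*

An algorithm need not use a factorization. The next result applies to all algorithms.

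**Theorem 3.5.** *Fix $c\ge1$. Suppose that for every constant $\gamma$, the scalar case of Eq. (1) can be evaluated with entrywise error $n^{-\gamma}$ in $\tilde O(n^c)$ time, on square grids with $(\gamma\log n)$-bit lengths and inputs in $\{0,1\}$. Then:*

1. *Exact Triangle can be solved in $\tilde O(N^{2c})$ time.*
2. *4-Hyperclique can be solved in $\tilde O(N^{3c})$ time.*

*The same conclusions follow from an $\tilde O(n^c)$ algorithm for the Wiener index of planar graphs with polynomially bounded positive integer lengths.*

Thus our exponent $3/2$ corresponds to the cubic bound for Exact Triangle, and the hyperclique hypothesis forces $c\ge4/3$.

## 4 Related Works

**State Space Models for Graphs.** Huang et al. (2024) formulate the factorization principle studied here. Ding et al. (2024) run a recurrence over the distance shells of each node, which treats node pairs individually. Lahoti et al. (2025) replace the shortest path by a sum over all walks. That is a different kernel, and our lower bounds do not concern it. On trees, matrices with the rank structure of an SSM have fast recurrences (Govindarajan et al., 2024).

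**Distances in Planar Graphs.** Cabello (2019) used Voronoi diagrams to compute the diameter and the Wiener index in $\tilde O(n^{11/6})$ time. Gawrychowski et al. (2021) reached $\tilde O(n^{5/3})$, deterministically and also for directed graphs. Their method preprocesses the bisectors of all pairs of sites, which is the step we avoid. Recent near-linear and almost-linear algorithms concern approximate diameter (An et al., 2026) and individual distance queries (Mozes & Prigan, 2026).

Several of our ingredients are known. Lemma A.1 restates the structure of Voronoi cells used for point location by Gawrychowski et al. (2018). The exchange of crossing paths in Lemma A.3 is the classical Monge argument, in the form used by Li & Parter (2019). Summing distances across a separator by range searching is due to Cabello & Knauer (2009). The new step is to combine the diagrams of both endpoints so that one intermediate site determines the order. Ordinary hub labels of size $O(\sqrt n)$ follow directly from separators, but they cover a pair many times, mostly by non-shortest routes. They support a minimum and not a sum.

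**Hardness in Planar Graphs.** Gavoille et al. (2004) encoded a matrix in a weighted grid to bound the size of distance labels, and Theorem 3.4 is an algebraic counterpart of their argument. Abboud & Dahlgaard (2016) used such a grid for dynamic lower bounds. Abboud et al. (2020) proved hardness for static planar problems such as sparsest cut. Our gadget joins four grids in a ring, so that the large terms which force the shape of shortest paths cancel between two competing routes.

## 5 Conclusion and Limitations

On weighted undirected planar graphs, the shortest-path SSM kernel factorizes into absolute positions with $\tilde\Theta(\sqrt n)$ nonzero entries per node in the worst case. The same structure gives $\tilde O(n^{3/2})$ algorithms for the convolution, the diameter and the Wiener index.

Optimality is unconditional only for factorizations. For general algorithms we prove reductions, and the hyperclique hypothesis leaves a gap between the exponents $4/3$ and $3/2$. The lower bounds need edge lengths and high accuracy. They do not cover unweighted graphs, coarse approximations or the diameter. The algorithm has large logarithmic factors and has not been implemented.

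## A Deferred Proofs

### A.1 Proof of Theorem 3.1

**Tools.** A *disk* is a plane graph with one distinguished outer face, bounded by a simple cycle, and with all other faces triangles. The nodes of this cycle are its *sites*. We use three known results. Only the first is needed for existence.

- **(F1)** (Miller, 1986.) Given a plane triangulation and a node set $Z$, one can find in linear time a simple cycle with $O(\sqrt n)$ nodes that has at most $2|Z|/3$ nodes of $Z$ strictly on either side.
- **(F2)** (Klein, 2005.) In a disk with unique shortest paths, the shortest-path tree undergoes $O(n)$ edge changes in total as its root moves around the sites. These changes can be listed in $\tilde O(n)$ time. Afterwards, any distance from a site is available in $\tilde O(1)$ time.
- **(F3)** (Boneh et al., 2025.) A weighted undirected planar graph has an exact distance oracle with $\tilde O(n^{4/3})$ preprocessing time and $\tilde O(1)$ query time. Moreover, an undirected disk $Y$ with $b$ sites and unique shortest paths can be preprocessed in $\tilde O(n)$ time for the following task. Given site weights $\omega$, color each node $z$ by the site $t$ minimizing $\omega(t)+d_Y(t,z)$. The Voronoi diagram, whose vertices are the triangles with three colors, is constructed in $\tilde O(b)$ time. After a further $\tilde O(b)$ time, the color of any node is available in $\tilde O(1)$ time (Gawrychowski et al., 2018).

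**Normalization.** We may assume that $n$ is large. Triangulate $\mathcal G$ with edges too long to lie on a shortest path. The cycles chosen below do not depend on the lengths. Perturb the lengths so that shortest paths are unique in $\mathcal G$ and in the two disks bounded by each chosen cycle. If the perturbation is small, each resulting shortest path of $\mathcal G$ is also shortest for the original lengths. A hub partition for the new lengths is then one for the old lengths.

For the algorithm, scale the lengths to integers and replace $\Delta_e$ by $n^{11}\Delta_e+\xi_e$, with independent uniform $\xi_e\in[n^{10}]$. By the isolation lemma (Mulmuley et al., 1987), uniqueness fails for a given pair in a given subgraph with probability $O(n^{-9})$. There are $O(n^3)$ such events.

**One Separator.** Fix a simple cycle $S$ with $b$ sites. Let $X$ and $Y$ be the disks on its two sides, each including $S$. Write $P(a,z)$ for the shortest path in $\mathcal G$ from $a$ to $z$. It may cross $S$ many times. If one of $a,z$ is in $X$ and the other in $Y$, let

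$$\tau(a,z)=\text{the last site on }P(a,z).$$

For a site $t$, let $T_t$ be the shortest-path tree of $Y$ rooted at $t$. Walk around $T_t$ in the plane, starting at $t$ in the outer face. This *tour* passes each end of each edge of $Y$. Order the nodes of $Y$ by their first visit, and call this the *$t$-order*. Define the corresponding orders on $X$ in the same way.

**Lemma A.1.** *Fix $u\in X$. For every site $t$, the $t$-order of $Y$ can be cut into intervals, each labeled by a site $\lambda\ne t$, such that:*

1. *There are at most $7b$ intervals over all $t$.*
2. *If $v$ lies in an interval of the $t$-order with label $\lambda$, and $\tau(u,v)\ne t$, then the path of $T_t$ from $t$ to $v$ contains a node $z$ with $\tau(u,z)=\lambda$.*

*The same holds with $X$ and $Y$ exchanged.*

*Proof.* Color $z\in Y$ by $\tau(u,z)$. If $z$ has color $t$, then the part of $P(u,z)$ from $t$ onward lies in $Y$, and all its nodes have color $t$. So the color class $Y_t$ spans a subtree of $T_t$ containing the root, and it contains no other site.

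The complement of $Y_t$ in $Y$ is connected, because the other classes are joined by the path $S-t$. Hence the edges leaving $Y_t$ form a simple cycle in the dual of $Y$. This cycle passes through the outer face. The subtree on $Y_t$ is drawn on one side of it, so the tour meets the leaving edges, at their ends in $Y_t$, in the order of this dual cycle.

Label each leaving edge by the color of its other end. Consecutive leaving edges lie on a common triangle, and their labels differ exactly when that triangle has three colors. Cut the tour just before each leaving edge at which the label changes. Label each resulting interval by the common label of its leaving edges.

A node $v\notin Y_t$ belongs to a subtree of $T_t$ hanging from one leaving edge. The tour visits this subtree immediately after that edge. So $v$ lies in the interval of that edge, and the edge's other end is the required node $z$.

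Finally, let $f$ be the number of triangles with three colors. Contract each color class, and join each such triangle to its three classes. This gives a simple planar bipartite graph, so $3f\le2(f+b)$ and $f\le2b$. The number of intervals is at most $b+3f\le7b$. ∎

**Items.** Fix sets $U\subseteq X\setminus S$ and $V\subseteq Y\setminus S$.

- For each $u\in U$ and each of its intervals $J$, in the $t$-order of $Y$ and with label $\lambda$, create a *left item* $(u,J,\lambda)$. Its *key* is the pair of sites $(\tau(t,u),\,t)$.
- For each $v\in V$ and each of its intervals $I$, in the $s$-order of $X$ and with label $\nu$, create a *right item* $(v,I,\mu)$, where $\mu=\tau(\nu,v)$. Its key is $(s,\,\tau(s,v))$.

A left and a right item are *compatible* if they have the same key $(s,t)$, and $v\in J$, and $u\in I$. In that case, consider the walk $P(u,s)P(s,t)P(t,v)$. By the definition of the keys:

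- $P(u,s)$ lies in $X$ and contains no site but $s$;
- $P(t,v)$ lies in $Y$ and contains no site but $t$;
- the first two pieces form $P(u,t)$, and the last two form $P(s,v)$.

The length of the walk is therefore

$$\ell=d(u,t)+d_Y(t,v)=d_X(u,s)+d(s,v).$$

Call the compatible pair *true* if $\ell=d(u,v)$, and *false* otherwise.

**Lemma A.2.** *Every $(u,v)\in U\times V$ comes from exactly one true pair. Every false pair satisfies*

$$d(u,a)+d_Y(a,v)<d(u,t)+d_Y(t,v)\qquad\text{for both }a=\lambda\text{ and }a=\mu. \tag{3}$$

*Proof.* For a true pair, the walk equals $P(u,v)$ by uniqueness. So $s$ and $t$ are the first and last sites of $P(u,v)$. Conversely, these two sites satisfy $\tau(t,u)=s$ and $\tau(s,v)=t$. Exactly one interval of $u$ in the $t$-order contains $v$, and exactly one interval of $v$ in the $s$-order contains $u$. This proves the first claim.

For a false pair, $t$ is not on $P(u,v)$, so $\tau(u,v)\ne t$. Lemma A.1 gives a node $z$ on $P(t,v)$ with $\tau(u,z)=\lambda\ne t$. The walk $P(u,t)P(t,z)$ has last site $t$, so it differs from $P(u,z)$ and is strictly longer:

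$$d(u,\lambda)+d_Y(\lambda,z)=d(u,z)<d(u,t)+d_Y(t,z).$$

Adding $d_Y(z,v)$ and using the triangle inequality gives (3) for $\lambda$.

The same argument with the sides exchanged gives $d_X(u,\nu)+d(\nu,v)<\ell$. Since $\mu$ is the last site of $P(\nu,v)$, we have $d(\nu,v)=d(\nu,\mu)+d_Y(\mu,v)$. Hence

$$d(u,\mu)+d_Y(\mu,v)\le d_X(u,\nu)+d(\nu,v)<\ell.\qquad∎$$

For a key $(s,t)$, number the sites $0,\dots,b-1$ around $S$, starting at $t$. A *block* consists of a set of left items and a set of right items with this key, together with a site $p$. We require that every left item of the block is compatible with every right item, and that $p$ lies weakly between their labels $\lambda$ and $\mu$ in this numbering.

**Lemma A.3.** *Sort the right items of a block by increasing $d_Y(p,v)-d_Y(t,v)$. Then the true partners of each left item form a suffix.*

*Proof.* Fix a left item $(u,J,\lambda)$. Take a false partner with node $v$ and label $\mu$, and a true partner with node $v'$. For each site $a$, put

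$$f(a)=d_Y(a,v)-d_Y(a,v').$$

We must show that $f(p)<f(t)$, which says that $v$ comes strictly before $v'$.

The true partner satisfies $d(u,a)+d_Y(a,v')\ge d(u,t)+d_Y(t,v')$ for every site $a$. Subtracting this from (3) gives

$$f(\lambda)<f(t)\quad\text{and}\quad f(\mu)<f(t).$$

If $p\in\{\lambda,\mu\}$, we are done. Otherwise $t,\lambda,p,\mu$ are distinct and appear around $S$ in this order or its reverse.

The shortest paths in $Y$ from $\lambda$ and $\mu$ to $v$ together connect $\lambda$ to $\mu$. Those from $t$ and $p$ to $v'$ together connect $t$ to $p$. Since $Y$ is a disk, these two connected sets share a node. So for some $a\in\{\lambda,\mu\}$ and $a'\in\{t,p\}$, the path from $a$ to $v$ meets the path from $a'$ to $v'$. Exchanging their ends gives

$$d_Y(a,v')+d_Y(a',v)\le d_Y(a,v)+d_Y(a',v').$$

Thus $f(a')\le f(a)<f(t)$. This forces $a'=p$, as required. ∎

**Lemma A.4.** *The set $U\times V$ can be partitioned into rectangles with hubs so that each node belongs to $O(b\log^4n)$ of them.*

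*Proof.* Treat each key separately. We refine the set of item pairs four times. Each refinement multiplies the number of groups containing an item by $O(\log n)$.

1. Write each interval $J$ as a disjoint union of $O(\log n)$ dyadic intervals of the $t$-order. For each dyadic interval, group the left items that use it with the right items whose node lies in it. The groups partition the pairs with $v\in J$.
2. Within each group, do the same for the condition $u\in I$. The new groups partition the compatible pairs.
3. Within each group, assign a pair to the smallest dyadic interval of site numbers containing both $\lambda$ and $\mu$. If it is a single site, take that site as $p$. Otherwise the labels lie in opposite halves. Form one group for each of the two arrangements, and take the last site of the left half as $p$. The groups are now blocks.
4. Sort each block as in Lemma A.3, and split each true suffix into dyadic intervals of the sorted list. For each dyadic interval, output the rectangle formed by the left items that use it and the right items in it. Its hub is $t$.

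The rectangles partition the true pairs. By Lemma A.2, their node sets partition $U\times V$, and $t$ lies on each of the corresponding shortest paths. Every node started with at most $7b$ items. ∎

**Recursion.** We partition $Z\times Z$, starting from $Z=\mathcal V$. If $|Z|\le\sqrt n$, output $\{u\}\times Z$ with hub $u$ for each $u\in Z$.

Otherwise apply (F1) to $Z$ in the *whole* graph. Let $U$ and $V$ be the nodes of $Z$ strictly on the two sides of the cycle $S$. Then:

- for each $s\in Z\cap S$, output $\{s\}\times Z$ and $(Z\setminus S)\times\{s\}$, both with hub $s$;
- output the rectangles of Lemma A.4 for $U\times V$, and their transposes;
- recurse on $U$ and on $V$.

Each node takes part in $O(\log n)$ calls, and each call adds $O(\sqrt n\log^4n)$ to its load. This proves the existence statement.

**Running Time.** Build the distance oracle of (F3) once. In each call with $|Z|>\sqrt n$, preprocess $X$ and $Y$ by (F2) and (F3) in $\tilde O(n)$ time.

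The coloring $\tau(u,\cdot)$ is the Voronoi coloring for the weights $\omega(t)=(1-\epsilon)d(u,t)$, where $1/\epsilon$ exceeds the total edge length. Indeed, the lengths are integers, so a minimizer first minimizes $d(u,t)+d_Y(t,z)$. It therefore lies on $P(u,z)$, and the term $-\epsilon d(u,t)$ selects the last site of that path.

We can thus build the diagrams of all nodes of $U\cup V$, and of all sites on both sides, in $\tilde O((|Z|+b)b)$ time. Color queries give the labels $\lambda$ and $\nu$. Queries to the diagrams of the sites give the keys and the labels $\mu$.

The intervals of Lemma A.1 are delimited by edges of triangles with three colors. We need the tour positions of these edges and of the nodes of $Z$. Process the sites in order, keeping the tour as a cyclic list of edge ends in a balanced search tree. Deleting a tree edge splits one cyclic list, and inserting one joins two lists. By (F2), all $O(|Z|b)$ positions are found in $\tilde O(n+|Z|b)$ time.

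The blocks are formed by sorting, and (F2) supplies the values $d_Y(p,v)-d_Y(t,v)$. Each true suffix is found by binary search, testing $\ell=d(u,v)$ with the oracle. The oracle also gives all distances to hubs, and integer division by $n^{11}$ removes the perturbation.

A call therefore costs $\tilde O(n+|Z|\sqrt n)=\tilde O(|Z|\sqrt n)$. A base case costs $\tilde O(|Z|^2)$, which obeys the same bound. The sets $Z$ at each of the $O(\log n)$ depths are disjoint, so the total is $\tilde O(n^{3/2})$. ∎

### A.2 Proof of Theorem 3.4

Both lower bounds use the following gadget.

**Lemma A.5.** *Let $H\ge1$ be an integer and let $F_1,\dots,F_4:[k]^2\to[-H,H]$. The $2k\times2k$ grid has positive lengths of size $O(Hk^6)$ and distinct nodes $u_{ii'},v_{jj'}$, for $i,i',j,j'\in[k]$, such that $d(u_{ii'},v_{jj'})=\min(\ell_1,\ell_2)$, where*

$$\ell_1=g_1+F_1(i,i')+F_2(i,j)+F_3(j,j'),\qquad \ell_2=g_2-F_4(i',j').$$

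*The integers $g_1,g_2$ depend only on $k$, $H$ and the four indices. They are equal if $i+j=i'+j'$, and differ by more than $4H$ otherwise. Integer tables give integer lengths.*

*Proof.* Use coordinates $(x,y)$ with $x,y\in\{-k,\dots,-1,1,\dots,k\}$, where $-1$ and $1$ are adjacent. Put $u_{ii'}=(-i',i)$ and $v_{jj'}=(j,-j')$. Call an edge that crosses an axis a *bridge*. Set $W=5H$, $M=40Wk^3$ and $L=16Mk^3$, and define

$$
\begin{aligned}
G_1(i,i')&=F_1(i,i')-Wi'(i-i'), & G_2(i,j)&=F_2(i,j)-Wij,\\
G_3(j,j')&=F_3(j,j')+Wj(j'-j), & G_4(i',j')&=-F_4(i',j')-Wi'j'.
\end{aligned}
$$

Write $\partial G(a,a')=G(a,a')-G(a,a'-1)$, with $G(a,0)=0$.

Start with length $L$ on every edge. Subtract $Ma$ from each bridge that runs in row $\pm a$ or column $\pm a$. Then add the following *table terms*:

- $\partial G_1(i,i')$ to the horizontal edge with left end $(-i',i)$;
- $\partial G_2(i,j)$ to the horizontal edge with right end $(j,i)$;
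- $\partial G_3(j,j')$ to the vertical edge with lower end $(j,-j')$;
- $\partial G_4(i',j')$ to the vertical edge with lower end $(-i',-j')$.

Since $|G_r|\le2Wk^2$, the table terms on one edge total at most $4Wk^2$ in absolute value. Every length is therefore within $2Mk$ of $L$, and is positive. Along a simple path these deviations total less than $8Mk^3=L/2$ in absolute value. Hence a shortest path has the fewest possible edges. From $u_{ii'}$ to $v_{jj'}$ it moves only right and down, and its table terms total at most $16Wk^3$ in absolute value.

Such a path visits either the upper right quadrant or the lower left one. In the first case it uses bridges in a row $i_0\le i$ and a column $j_0\le j$, and saves $M(i_0+j_0)$. Since $M>32Wk^3$, the best such path has $i_0=i$ and $j_0=j$. This fixes the path outside that quadrant.

Inside the quadrant, a step into column $x$ along row $y\le i$ contributes $-Wy+\partial F_2(y,x)$. Since $W>4H$, row $i$ is best for every step. So the best path of the first kind follows row $i$ and then column $j$. By the same argument, the best path of the second kind follows column $-i'$ and then row $-j'$.

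The table terms telescope along these two routes. With $e=i+j+i'+j'-2$, their lengths are $\ell_1$ and $\ell_2$ for

$$
\begin{aligned}
g_1&=Le-M(i+j)+W\big(j(j'-j)-i'(i-i')-ij\big),\\
g_2&=Le-M(i'+j')-Wi'j'.
\end{aligned}
$$

If $i-i'=j'-j=\delta$, then $ij-i'j'=\delta j-\delta i'$, so $g_1=g_2$. Otherwise $|g_1-g_2|\ge M-4Wk^2>4H$. ∎

To prove Theorem 3.4, take $H=2$, $F_1=F_3=0$ and $F_4=-2$. Choose $F_2(i,j)\in(0,1)$ so that the $k^2$ numbers $\exp(-F_2(i,j))$ are algebraically independent over $\mathbb Q(\exp(1))$.

For each integer $0\le\delta\le k/2$, consider the submatrix of the kernel with rows $u_{i,i-\delta}$ and columns $v_{j,j+\delta}$. It has at least $k/2$ rows and $k/2$ columns. On it we have $g_1=g_2$ and $\ell_1<\ell_2$. Its entries $\exp(-g_1)\exp(-F_2(i,j))$ are therefore algebraically independent over $\mathbb Q$.

These entries are polynomials in the nonzero coordinates of the vectors $q_u,z_v$ of the submatrix's rows and columns. By transcendence degree, there are at least $k^2/4$ such coordinates. Different values of $\delta$ use disjoint rows and columns, and there are at least $k/2$ values. The total is at least $k^3/8=n^{3/2}/64$. ∎

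### A.3 Proof of Theorem 3.5

**Counting Ties.** Let $F_1,\dots,F_4$ be polynomially bounded integer tables on $[k]^2$. We first show that either assumed algorithm counts, in $\tilde O(k^{2c})$ time, the solutions of

$$i+j=i'+j',\qquad F_1(i,i')+F_2(i,j)+F_3(j,j')+F_4(i',j')=0. \tag{4}$$

Choose an integer $H$ larger than every table entry in absolute value. For $\theta\in\{-1,0,1\}$, apply Lemma A.5 with $F_4-\theta$ in place of $F_4$. The sum of all distances $d(u_{ii'},v_{jj'})$ is then

$$\Sigma(\theta)=\sum_{i,i',j,j'}\min(\ell_1,\ell_2+\theta),$$

where $\ell_1,\ell_2$ refer to $\theta=0$. For integers,

$$2\min(\ell_1,\ell_2)-\min(\ell_1,\ell_2+1)-\min(\ell_1,\ell_2-1)=\mathbf 1[\ell_1=\ell_2].$$

By Lemma A.5, $\ell_1=\ell_2$ is equivalent to (4). So the number of solutions is $2\Sigma(0)-\Sigma(1)-\Sigma(-1)$.

To obtain $\Sigma(\theta)$ from the convolution, let $D=\mathrm{poly}(k)$ bound all distances. Multiply all lengths by the largest power of two $\eta\le1/(2k^4D^2)$, and let $x$ be the indicator of the nodes $v_{jj'}$. Since $0\le e^{-y}-1+y\le y^2/2$ for $y\ge0$,

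$$\Big|\sum_{i,i'}h_{u_{ii'}}-k^4+\eta\,\Sigma(\theta)\Big|\le\eta/4.$$

Entrywise error $\eta/(8k^2)$ therefore determines the integer $\Sigma(\theta)$ by rounding.

To obtain $\Sigma(\theta)$ from the Wiener index, attach leaves by edges of length one. Let $\mathcal W_{11},\mathcal W_{10},\mathcal W_{01},\mathcal W_{00}$ be the Wiener indices when a leaf is attached to every $u_{ii'}$ and $v_{jj'}$, to the former only, to the latter only, and to neither. Then

$$\mathcal W_{11}-\mathcal W_{10}-\mathcal W_{01}+\mathcal W_{00}=\Sigma(\theta)+2k^4.$$

In both reductions below, every unspecified table entry is set to a positive, polynomially bounded value so large that it cannot occur in a solution of (4).

**Exact Triangle.** Index the three parts by $i\in N+[N]$, $j\in[N]$ and $\delta\in[N]$, and take $k=2N$. For the edges that are present, put

$$F_1(i,i-\delta)=\mathrm{wt}(i,\delta),\qquad F_2(i,j)=\mathrm{wt}(i,j),\qquad F_3(j,j+\delta)=\mathrm{wt}(j,\delta),$$

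and let $F_4=0$. The first equation in (4) says that $F_1$ and $F_3$ use the same $\delta$. So the solutions are exactly the triangles of weight zero, and the time is $\tilde O(N^{2c})$.

**4-Hyperclique.** Let $q=\lceil\sqrt N\rceil$. Any three of the four planes

$$x=0,\qquad y=0,\qquad z=0,\qquad x+y+z=0$$

meet only at the origin. On each plane choose $N$ integer points of $[-2q,2q]^3$, and map them to integers by $(x,y,z)\mapsto x+20qy+(20q)^2z$. This linear map is injective on the integer points of $[-4q,4q]^3$.

We obtain sets $S_1,\dots,S_4\subseteq[-K,K]$ of $N$ integers each, with $K=O(N^{3/2})$. Any three of the difference sets $S_r-S_r$ share only $0$. Consequently, a triple taken from three different sets is determined by its pairwise differences.

Identify the four parts of the hypergraph with $S_1,\dots,S_4$. For $a_r\in S_r$, use the indices

$$i=a_1-a_2,\qquad j=a_2-a_3,\qquad i'=a_1-a_4,\qquad j'=a_4-a_3.$$

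Adding $2K+1$ to each index places it in $[k]$ for $k=4K+1$ and does not affect (4), so we suppress this shift. With $T=2K+1$, set

$$
\begin{aligned}
F_1(i,i')&=a_1 &&\text{for each hyperedge }\{a_1,a_2,a_4\},\\
F_2(i,j)&=-a_1+Ta_2+T^2a_3 &&\text{for each hyperedge }\{a_1,a_2,a_3\},\\
F_3(j,j')&=-Ta_2 &&\text{for each hyperedge }\{a_2,a_3,a_4\},\\
F_4(i',j')&=-T^2a_3 &&\text{for each hyperedge }\{a_1,a_3,a_4\}.
\end{aligned}
$$

Each table entry comes from at most one hyperedge, so the tables are well defined. Every hyperclique gives a solution of (4).

Conversely, a solution selects four hyperedges. Let $\{a_1,a_2,a_3\}$ be the one selected by $F_2$. The table sum has the form $e_1+Te_2+T^2e_3$ with integers $|e_r|<T$. Here $e_1$ compares $a_1$ with its copy in $F_1$, $e_2$ compares $a_2$ with its copy in $F_3$, and $e_3$ compares $a_3$ with its copy in $F_4$. The sum vanishes, so $e_1=e_2=e_3=0$.

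The hyperedges selected by $F_1$, $F_3$ and $F_4$ are therefore

$$\{a_1,\,a_2,\,a_1-i'\},\qquad\{a_2,\,a_3,\,a_3+j'\},\qquad\{a_3+j'+i',\,a_3,\,a_3+j'\}.$$

Since $i'+j'=i+j=a_1-a_3$, all three share the node $a_4=a_1-i'=a_3+j'$, and the last one contains $a_1$. So $\{a_1,a_2,a_3,a_4\}$ is a hyperclique. The grid has $O(N^3)$ nodes, and the time is $\tilde O(N^{3c})$. ∎
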